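# A SECOND-MOMENT PROOF OF THE RATE OF CONVERGENCE FOR SET COMPOUND ESTIMATION IN RETRACTED FAMILIES

Claude

*Autonomous unpublished manuscript*

## Summary

Nogami (1982, *Ann. Inst. Statist. Math.*, **34**, 241–257) showed that, for retracted distributions on $[\theta,\theta+1)$ with bounded parameter set, a certain two-stage procedure has modified regret $O((n^{-1}\log n)^{1/4})$ uniformly in the parameters. We give a short proof of this theorem, for the same procedure and under the same assumptions, using only integration by parts and second moments. For bandwidth $h$ and grid width $\delta$ the proof bounds the modified regret by a constant times $h+\delta+(nh\delta)^{-1/2}$. This contains Nogami's rate, and gives the rate $O(n^{-1/4})$ when $h=\delta=n^{-1/4}$.

## 0. Introduction

In set compound estimation one observes $n$ independent variables, each with its own unknown parameter, and may use all the observations to estimate each parameter. Performance is measured by the average squared error.

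Let $f$ be a measurable function with $0\le f\le 1$. Put $w(t)=\int_t^{t+1}f(s)\,ds$ and suppose that $q=1/w\le m<\infty$. Let $X_1,\dots,X_n$ be independent, $X_j$ having the density

$$q(\theta_j)f(x)[\theta_j\le x<\theta_j+1],\qquad \theta_j\in[c,d].$$

Write $G_n$ for the empiric distribution of $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$. With $I_j=(X_j-1,X_j]$, the Bayes estimate of $\theta_j$ versus $G_n$ is

$$\theta_{jn}=\int_{I_j}\theta\,q(\theta)\,dG_n(\theta)\Big/\int_{I_j}q\,dG_n.\tag{1}$$

A two-stage procedure $\hat{\boldsymbol\theta}=(\hat\theta_{1n},\dots,\hat\theta_{nn})$ substitutes a random distribution function $\hat G_n$ for $G_n$ in (1), with $0/0$ read as $X_j$. Its modified regret is the excess of its risk over the Bayes risk versus $G_n$:

$$D(\boldsymbol\theta,\hat{\boldsymbol\theta})=n^{-1}\sum_{j=1}^nE\{(\hat\theta_{jn}-\theta_j)^2-(\theta_{jn}-\theta_j)^2\}.\tag{2}$$

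For $f\equiv1$, Fox [2] constructed a Lévy consistent estimate of $G_n$, and in [3] he treated the empirical Bayes problem without rates. Nogami [5] obtained a rate for a one-stage procedure. In [6] she extended Fox's estimate to every $f$ with Lipschitz reciprocal, and proved the rate $O((n^{-1}\log n)^{1/4})$ for the resulting two-stage procedure ([6], Theorem 2.1). Her proof, the only one we know, passes through the Lévy distance and takes eleven lemmas and a proposition. It draws on a ratio inequality of Singh, two results on the Lévy metric from her earlier work, Hoeffding's inequality, and a counting argument of Fox.

None of these tools is needed below. We bound $|\hat G_n-G_n|$ by a nonrandom function with small integral plus one random variable with small second moment. The linear equation satisfied by a posterior mean turns this into a bound for the regret after one integration by parts. The dependence between $\hat G_n$ and $X_j$ is handled by the Schwarz inequality, which suffices because the denominator in (1) is at least $1/n$.

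The procedure is that of [6]. From that paper we also keep, and reprove, several elementary steps: the reduction to $E|\hat\theta_{jn}-\theta_{jn}|$, the cancellation in (4), the telescoping sum and the bound on ratios of $f$ in Lemma 2.1, and the observation that retraction cannot spoil the raw estimate. Linearizing a posterior mean is familiar from robust Bayesian analysis (DeRobertis and Hartigan [1]). Lower bounds of order $1/n$ for a mixture density at the observations are used in the normal problem by Jiang and Zhang [4]. Our variance computation is the usual one in uniform deconvolution (see van Es [7]). No result of these papers is assumed.

Section 1 (Theorem 1.1) bounds the modified regret for an arbitrary $\hat G_n$. Section 2 (Theorem 2.1) applies this bound to Nogami's estimate. The remark closing each section is not needed for her theorem.

*Notational conventions*

$[A]$ is the indicator of $A$, and $\|Y\|=(EY^2)^{1/2}$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum. We put $J=[c-1,d+1]$ and write $\ell=d-c+2$ for its length. Discarding a null set, we assume that $\theta_j\in I_j$ for all $j$; then $I_j\subset J$.

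Since $w'(t)=f(t+1)-f(t)$ a.e., the functions $w$ and $q$ are Lipschitz, with

$$0<w\le1,\qquad |w'|\le1,\qquad 1\le q\le m,\qquad |q'|\le m^2.$$

For Lipschitz $\phi$ and right-continuous $U$ of bounded variation, integration by parts reads

$$\int_{(a,b]}\phi\,dU=\phi(b)U(b)-\phi(a)U(a)-\int_a^bU(t)\phi'(t)\,dt.\tag{3}$$

## 1. A second-moment bound of the modified regret

Put

$$Q_n(y)=\int_{(-\infty,y]}q\,dG_n,\qquad z(x)=Q_n(x)-Q_n(x-1).$$

The denominator in (1) is $z(X_j)$. The average of the densities of $X_1,\dots,X_n$ is $fz$, which vanishes outside $[c,d+1]$. The following lemma contains all we need about the denominator.

**LEMMA 1.1.** *For every Borel function $g\ge0$ on $[c,d+1]$,*

$$n^{-1}\sum_{j=1}^nE\,\frac{g(X_j)}{z(X_j)}\le\int_c^{d+1}g(x)\,dx.\tag{4}$$

*Moreover, $S=\sum_{j=1}^n(nz(X_j))^{-1}$ satisfies $\|S\|\le\ell$.*

PROOF. Since $\theta_j\in I_j$, we have $z(X_j)\ge q(\theta_j)/n\ge1/n$. The left side of (4) equals $\int_{\{z>0\}}gf\,dx$, and $f\le 1$ gives (4). Taking $g=1$ shows that $ES\le\ell-1$. The summands of $S$ are independent and lie in $[0,1]$, so $\operatorname{Var}S\le ES$. Hence $ES^2\le(\ell-1)^2+(\ell-1)\le\ell^2$. ∎

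**THEOREM 1.1.** *Let $\hat G_n$ be any random distribution function. Suppose that*

$$|\hat G_n(y)-G_n(y)|\le e(y)+Z\qquad\text{for all }y\in J,\tag{5}$$

*where $e\ge0$ is a nonrandom Borel function and $Z\ge0$ is a random variable. Then*

$$|D(\boldsymbol\theta,\hat{\boldsymbol\theta})|\le12m^2\Big(\int_Je(y)\,dy+\ell\,\|Z\|\Big).$$

PROOF. The points $\theta_j$, $\theta_{jn}$ and $\hat\theta_{jn}$ all lie in $I_j$, so (2) gives

$$|D|\le2n^{-1}\sum_{j=1}^nE|\theta_{jn}-\hat\theta_{jn}|.$$

Fix $j$ and the observations, and let $\phi(\theta)=(\theta-\hat\theta_{jn})q(\theta)$. By the definition of $\hat\theta_{jn}$ we have $\int_{I_j}\phi\,d\hat G_n=0$, also in the case $0/0$. Therefore

$$z(X_j)(\theta_{jn}-\hat\theta_{jn})=\int_{I_j}\phi\,dG_n=\int_{I_j}\phi\,d(G_n-\hat G_n).$$

On $I_j$, both $|\phi|$ and $|\phi'|$ are at most $m+m^2\le2m^2$. Thus (3) and (5) yield

$$|\theta_{jn}-\hat\theta_{jn}|\le2m^2\,\frac{g(X_j)+3Z}{z(X_j)},\qquad g(x)=e(x)+e(x-1)+\int_{x-1}^xe(t)\,dt.$$

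Take expectations and average over $j$. Since $\int_c^{d+1}g\le3\int_Je$, inequality (4) gives $|D|\le12m^2\{\int_Je+E(ZS)\}$. Finally, $E(ZS)\le\ell\|Z\|$ by the Schwarz inequality and Lemma 1.1. ∎

*Remark 1.1.* The bound of [6], Theorem 1.1, in terms of the Lévy distance $L$ follows with smaller constants. Replace $\hat G_n$ by $G_n$ on the event $\{L(G_n,\hat G_n)>\varepsilon\}$. This changes each loss by at most $1$ on that event, and makes (5) true with $Z=0$ and $e(y)=G_n(y+\varepsilon)-G_n(y-\varepsilon)+\varepsilon$. As $\int_Je\le(\ell+2)\varepsilon$, we get

$$|D|\le P[L(G_n,\hat G_n)>\varepsilon]+12m^2(\ell+2)\varepsilon.$$

## 2. Nogami's procedure and its rate

From now on assume, as in [6], that

$$|1/f(s)-1/f(t)|\le M|s-t|\qquad\text{for all }s,t.\tag{6}$$

The letter $C$ denotes constants, not always the same, that depend only on $m$, $M$ and $d-c$.

We first recall the estimate (26)–(28) of [6]. Let $0<h<1$ and $0<\delta\le1$, and let $F_n^*$ be the empiric distribution function of $X_1,\dots,X_n$. Define in turn

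$$Q_n^*(y)=n^{-1}\sum_{j=1}^nV_j(y),\qquad V_j(y)=\sum_{r=0}^\infty\frac{[y-r<X_j\le y-r+h]}{h\,f(y-r)},$$

$$W(y)=\int_{(-\infty,y]}w\,dQ_n^*,\qquad G_n^*(y)=(F_n^*(y)\vee W(y))\wedge F_n^*(y+1),$$

$$\hat G_n(y)=\sup\{G_n^*(s):s\in\delta\mathbb Z,\ s\le y\}.\tag{7}$$

Here $Q_n^*$ is right-continuous, has locally bounded variation by (6), and vanishes on $(-\infty,c-1]$.

Since $\theta_j\le X_j<\theta_j+1$, we have $F_n^*(y)\le G_n(y)\le F_n^*(y+1)$, with equality throughout when $y\notin J$. Consequently

$$G_n^*(y)\text{ lies between }W(y)\text{ and }G_n(y),\qquad\text{and }G_n^*=G_n\text{ outside }J.\tag{8}$$

As $0\le G_n^*\le1$, it follows in particular that $\hat G_n$ is a distribution function.

Only the mean and variance of the raw estimate $W$ will be needed.

**LEMMA 2.1.** *For every $y\in J$,*

$$G_n(y)-Ch\le EW(y)\le G_n(y+h)+Ch,\qquad\operatorname{Var}W(y)\le C/(nh).$$

PROOF. For bounded Borel $U$ on $J$ put

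$$TU(y)=w(y)U(y)-\int_{c-1}^yU(t)w'(t)\,dt.\tag{9}$$

The map $T$ is linear, and $\sup_J|TU|\le(1+\ell)\sup_J|U|$. By (3), $W=TQ_n^*$ on $J$, and so $EW=T(EQ_n^*)$.

Because the average density is $fz$,

$$EQ_n^*(y)=h^{-1}\int_0^h\sum_{r=0}^\infty\frac{f(y-r+u)}{f(y-r)}\,z(y-r+u)\,du.$$

By (6) and $f\le1$, each ratio here is within $Mh$ of $1$. The terms $z(y-r+u)$ are nonnegative, and their sum over $r$ telescopes to $Q_n(y+u)\le m$. Writing $U_u=Q_n(\cdot+u)$, we thus have

$$\Big|EQ_n^*(y)-h^{-1}\int_0^hU_u(y)\,du\Big|\le mMh.\tag{10}$$

Applying $T$ shows that $EW(y)$ is within $Ch$ of $h^{-1}\int_0^hTU_u(y)\,du$. For $0\le u\le h$ we have $U_u(c-1)=0$, so (3) gives

$$TU_u(y)=\int_{(c-1,y]}w\,dU_u=n^{-1}\sum_{j=1}^n[\theta_j\le y+u]\,\frac{w(\theta_j-u)}{w(\theta_j)}.$$

These ratios are within $mh$ of $1$. Hence $G_n(y)-mh\le TU_u(y)\le G_n(y+h)+mh$, which proves the first assertion.

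For the variance, note that $1/f\le m+M$ on $J$. Indeed, by the mean value theorem $q(t)=1/f(s)$ for some $s\in[t,t+1]$, and (6) applies. As $h<1$, at most one term of $V_j(y)$ is nonzero, and that term has $y-r\in J$. So $0\le V_j\le C/h$ on $J$. By independence and (10),

$$\operatorname{Var}Q_n^*(y)\le n^{-2}\sum_{j=1}^nE\{V_j(y)^2\}\le\frac{C}{nh}\,EQ_n^*(y)\le\frac C{nh}.$$

Minkowski's inequality in (9) now gives

$$\|W(y)-EW(y)\|\le(1+\ell)\sup_{t\in J}\|Q_n^*(t)-EQ_n^*(t)\|\le C(nh)^{-1/2}.\qquad∎$$

**THEOREM 2.1.** *Assume (6), and let $\hat{\boldsymbol\theta}$ be the procedure based on the estimate (7). For all $n\ge1$, $0<h<1$, $0<\delta\le1$ and $\boldsymbol\theta\in[c,d]^n$,*

$$|D(\boldsymbol\theta,\hat{\boldsymbol\theta})|\le C\{h+\delta+(nh\delta)^{-1/2}\}.\tag{11}$$

*In particular, for any positive constants $b_2$ and $b_3$, the choice $b_2h=b_3\delta=(n^{-1}\log n)^{1/4}$ gives*

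$$|D(\boldsymbol\theta,\hat{\boldsymbol\theta})|=O((n^{-1}\log n)^{1/4})\qquad\text{uniformly in }\boldsymbol\theta\in[c,d]^n,$$

*and the choice $h=\delta=n^{-1/4}$ gives the uniform rate $O(n^{-1/4})$.*

PROOF. Let $Z$ be the maximum of $|W(s)-EW(s)|$ over the grid points $s\in J\cap\delta\mathbb Z$. There are at most $1+\ell/\delta$ of them, so by Lemma 2.1

$$EZ^2\le\sum_{s\in J\cap\delta\mathbb Z}\operatorname{Var}W(s)\le C/(nh\delta).\tag{12}$$

By Lemma 2.1 and (8), every $s\in\delta\mathbb Z$ satisfies

$$G_n(s)-Ch-Z\le G_n^*(s)\le G_n(s+h)+Ch+Z.$$

Take the supremum over grid points $s\le y$, the last of which exceeds $y-\delta$. Since $G_n$ is nondecreasing,

$$G_n(y-\delta)-Ch-Z\le\hat G_n(y)\le G_n(y+h)+Ch+Z.$$

Thus (5) holds with

$$e(y)=G_n(y+h)-G_n(y-\delta)+Ch=n^{-1}\sum_{j=1}^n[\theta_j-h\le y<\theta_j+\delta]+Ch,$$

and $\int_Je\le C(h+\delta)$. Theorem 1.1 gives

$$|D|\le C(h+\delta+\|Z\|),\tag{13}$$

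which with (12) proves (11). Both stated choices of $h$ and $\delta$ are admissible for large $n$. For them $(nh\delta)^{-1/2}$ equals $(b_2b_3)^{1/2}(n\log n)^{-1/4}$ and $n^{-1/4}$, respectively. ∎

*Remark 2.1.* With one exponential inequality, the same argument gives the uniform rate $O((n^{-1}\log n)^{1/3})$ for $h=\delta=(n^{-1}\log n)^{1/3}$, $n\ge2$. Bernstein's inequality states that independent centred variables $Y_j$ with $|Y_j|\le b$ and $\sum_j\operatorname{Var}Y_j\le v$ satisfy

$$P\Big[\Big|\sum_jY_j\Big|>t\Big]\le2\exp\{-t^2/(2v+2bt/3)\},\qquad t>0.$$

By the proof of Lemma 2.1, it applies to $Y_j=n^{-1}\{TV_j(s)-E\,TV_j(s)\}$ with $b=v=C/(nh)$. Take $t=Ah$ with $A$ a sufficiently large constant. Since $nh^3=\log n$, summing over the grid gives $P[Z>Ah]\le Ch^{-1}n^{-2}$. Also $Z\le C/h$ always, so $EZ^2\le A^2h^2+Ch^{-3}n^{-2}\le Ch^2$. Now use (13).
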